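\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}

\title{\textbf{The Exact Budget Range for Root-$r$ Inference in Compute-Budgeted Double Machine Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computational budget may confine double machine learning to a working sample of $r\ll n$ observations. Qu, Xu and Zhang (2026) prove root-$r$ normality for the resulting average treatment effect estimator by assuming calibration, target transport and variance stabilisation on the selected sample. We determine exactly when this conclusion is attainable. Let the propensity score and the outcome regressions have H\"older smoothness $\alpha\ge0$ and $\beta>0$ on $[0,1]^p$, with strict overlap and an arbitrary covariate law. We construct an outcome-blind selection rule that does not use $\alpha$ or $\beta$. It gives uniformly valid Wald inference, with none of the three assumptions, whenever $r=o(n)$ and $r=o(n^{2(\alpha+\beta)/p})$. The last condition is necessary, with no logarithmic gap, even for procedures that choose each unit after seeing the earlier outcomes. Throughout this range, a version with a small pilot attains the variance $\{E(\sigma_0+\sigma_1)\}^2$, where $\sigma_g$ is the conditional outcome standard deviation in arm $g$. This variance is optimal under Gaussian errors with continuous $\sigma_g$.
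\end{abstract}

\section{Introduction}

In a large observational database, a pass over the covariates and treatments is often cheap compared with repeated outcome analysis. This is particularly true of double machine learning (DML), which refits flexible nuisance models in every fold \citep{dml}. An analyst may therefore inspect all $n$ covariate--treatment records, retain $r\ll n$ units, and use only their outcomes. The hope is that the retained units support the same inference as a randomised trial of size $r$.

The closest work is \citet{qu}. They match one treated and one control unit to each point of a uniform-design skeleton and apply cross-fitted DML to the matches. Their main result, Theorem~3, gives root-$r$ normality and a consistent residual variance estimator. It assumes that a calibration remainder is $o_P(r^{-1/2})$, that a bound on the shift of the target is $o_P(r^{-1/2})$, and that a conditional variance converges. These assumptions concern the output of the selection rule. The theorem does not say which populations and budgets satisfy them, or whether another rule could do better.

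Two other lines of work bear on these questions. The first optimises the sampling design. \citet{cyt} shows that finely stratified sampling reduces the variance due to effect heterogeneity when the experimenter assigns treatment, and \citet{ma} optimise labelling probabilities for estimators based on influence functions. The second line studies the smoothness needed when all outcomes are available. Root-$n$ estimation requires $\alpha+\beta\ge p/2$ \citep{robins}, and efficient estimation is possible above this boundary when the covariate density is bounded above and below \citep{liu}. Under density bounds, polynomial matching has bias of order $n^{-\beta/p}$ \citep{hm}, and double cross-fitting reaches essentially $n^{-(\alpha+\beta)/p}$ for the expected conditional covariance \citep{nr,mcclean}. These corrections give outcomes coefficients of both signs, so they do not define an equally weighted working sample.

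This paper makes three contributions. First, we construct a selection rule under which the conclusion of \citet{qu} follows from primitive conditions (Theorem~\ref{thm:main}). We retain their estimator, with propensity $1/2$, and their variance estimator. The result is uniform over all covariate laws on the cube and covers every $r=o(n)$ with
\begin{equation}\label{eq:budget}
\lambda_n:=r\,n^{-2(\alpha+\beta)/p}\longrightarrow0 .
\end{equation}
The main tool is a random walk that produces bounded nonnegative weights with product bias. Second, we prove that \eqref{eq:budget} is necessary for every procedure that reads $r$ outcomes, however it selects them (Theorem~\ref{thm:lower}). Third, we attain the smallest asymptotic variance without shrinking the range (Theorem~\ref{thm:eff}).

Section~\ref{sec:method} gives the construction and its guarantees, and Section~\ref{sec:concl} discusses their scope. Proofs are in Appendix~\ref{app}.

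\section{Methodology}\label{sec:method}

\subsection{DML on a Selected Working Sample}

We have i.i.d.\ observations $(Y_i,W_i,X_i)$, $i\le n$, from a law $P$, with $W_i\in\{0,1\}$ and $X_i\in[0,1]^p$. Write $e(x)=P(W=1\mid X=x)$. Let $m_g(x)$ and $\sigma_g^2(x)$ be the mean and variance of $Y$ given $X=x$ and $W=g$. Put $\varepsilon_i=Y_i-m_{W_i}(X_i)$, $\tau=m_1-m_0$ and $Pf=Ef(X)$. The target is $\theta_0=P\tau$, which is the average treatment effect under consistency and unconfoundedness.

For $\gamma>0$, let $\|f\|_{C^\gamma}$ be the maximum of the supremum norms of the derivatives of order at most $\lceil\gamma\rceil-1$ and the H\"older constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of the highest order. Set $\|f\|_{C^0}=\|f\|_\infty$ and $\|f\|_{P,2}=(Pf^2)^{1/2}$.

\begin{assumption}[Model]\label{as:model}
For fixed $\alpha\ge0$, $\beta>0$, $\epsilon\in(0,1/2)$, $\nu\in(0,1]$ and $L\ge2$,
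\[
\epsilon\le e\le1-\epsilon,\quad \|e\|_{C^\alpha}\le L,\quad \|m_g\|_{C^\beta}\le L,\quad
\sigma_g^2\ge1/L,\quad E(|\varepsilon|^{2+\nu}\mid X,W)\le L .
\]
\end{assumption}

Let $\cP$ be the class of such laws. The law of $X$ is unrestricted, and $\alpha=0$ allows any measurable propensity satisfying overlap. Constants $c,C>0$ may depend on $p$, the constants above and the number of folds, but not on $n$, $r$ or $P$.

Consider a working sample $\cS=\cS_0\cup\cS_1$ with $r/2$ distinct units from each arm. Each $\cS_g$ is divided into $K\ge2$ folds $\cS_{g,k}$ of equal size. Write $P_Af$ for the average of $f(X_i)$ over $i\in A$. Let $\widehat m_g^{(-k)}$ be fitted outside fold $k$, and put $\widehat m_{g,i}=\widehat m_g^{(-k)}(X_i)$ for $i$ in fold $k$. With the propensity set to $1/2$, the estimators of \citet{qu} are
\begin{equation}\label{eq:est}
\widehat\theta=\frac1r\sum_{i\in\cS}(\widehat m_{1,i}-\widehat m_{0,i}+\widehat\xi_i),\qquad
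\widehat\sigma^2=\frac1r\sum_{i\in\cS}\widehat\xi_i^2,\qquad
\widehat\xi_i=2(2W_i-1)(Y_i-\widehat m_{W_i,i}).
\end{equation}
Put $\xi_i=2(2W_i-1)\varepsilon_i$ and $\delta_{g,k}=\widehat m_g^{(-k)}-m_g$. Substitution gives their decomposition
\begin{equation}\label{eq:dec}
\widehat\theta-\theta_0=\frac1r\sum_{i\in\cS}\xi_i+B_{r,n}+(P_{\cS}\tau-\theta_0),\qquad
B_{r,n}=\frac1{2K}\sum_{k=1}^K(P_{\cS_{0,k}}-P_{\cS_{1,k}})(\delta_{0,k}+\delta_{1,k}).
\end{equation}
Let $\cG_n$ be generated by all covariates, all treatments and the randomisation used in selection. For outcome-blind selection, the variance of $r^{-1/2}\sum_{\cS}\xi_i$ given $\cG_n$ is
\[
\sigma_{r,n}^2=2P_{\cS_0}\sigma_0^2+2P_{\cS_1}\sigma_1^2 .
\]
The three assumptions of \citet{qu} make $B_{r,n}$ and $P_{\cS}\tau-\theta_0$ negligible and $\sigma_{r,n}^2$ convergent. They cannot be deduced from smoothness for the uniform-design rule, whose skeleton approximates the product of the marginal laws of the principal components.

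\begin{proposition}[Target shift under the uniform-design rule]\label{prop:ud}
Apply the rule of \citet{qu} with retained-variance threshold $0.85$, $r\to\infty$ and $r/n\to0$, and suppose its design points become equidistributed in the unit cube. There is a law with $p=2$, $e\equiv1/2$ and polynomial regressions for which $\theta_0=2/5$ but $P_{\cS}\tau\pto6/25$.
\end{proposition}

By \eqref{eq:dec}, the estimator is then inconsistent even with the true nuisance functions. We therefore change the selection rule.

\subsection{Causal Subsampling by a Balancing Walk}\label{sec:walk}

Split the data by index into $K$ blocks of size $N=n/K$; block $k$ will supply fold $k$. We assume that $K$ divides $n$ and $2K$ divides $r$, which costs only a bounded number of observations. The following construction is run separately for each block and each arm $g$. Put $A_i=1\{W_i=g\}$ and $\pi(x)=P(W=g\mid X=x)$.

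Let $\varphi(x)\in\mathbb R^D$ list the monomials of degree less than $p/2$, including the constant. Set $\Gamma=4(D+1)/\epsilon$ and $\Lambda=2+\Gamma(D+1)$. The walk has stages $t=1,\dots,T$, where $T=\lceil p^{-1}\log_2N\rceil$. Stage $t$ uses a partition of $[0,1]^p$ into cubes of side $h_t=2^{t-T}$, together with
\[
q_t=pt^3,\qquad \eta_t=\frac1{4\Lambda q_t},\qquad J_t=1+\lceil\Lambda/\eta_t\rceil,\qquad
z_t=\exp\Big(\sum_{j=1}^tj^{-2}\Big)<6,\qquad z_0=1 .
\]
Every unit of the block, whatever its treatment, starts \emph{active}, with mass $\mu_i=1$ and weight $w_i=0$. The walk converts mass into weight on arm $g$. It never looks at the treatment of a unit that remains active.

Fix a stage and drop the subscript from $q,\eta,J$. A \emph{group} is a set of $J(D+1)$ active units in one cube whose masses all lie in $[u,(1+\eta)u)$, for some integer power $u$ of $1+\eta$ with $(1+2\eta)u\le z_t$. While a group exists, we perform the step below on one. When none exists, the stage ends.

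Remove sets $C_1,\dots,C_J$ from the group in turn. Each indexes a basis of maximal volume among the vectors $\varphi(X_i)$ not yet removed, with volume measured in their span. Such a basis is a barycentric spanner \citep{ak}. Each $C_j$ has at most $D$ elements, so we can choose a set $R$ of $J$ remaining units. Cramer's rule and maximality give
\begin{equation}\label{eq:span}
\varphi(X_i)=\sum_{l\in C_j}c_{il}\varphi(X_l),\qquad |c_{il}|\le1\qquad(i\in R,\ j\le J).
\end{equation}
All choices so far follow a fixed rule based on the covariates and the current masses. Now draw $i^*\in R$ and $j^*\in\{1,\dots,J\}$ independently and uniformly. Inspect the treatments of $\{i^*\}\cup C_{j^*}$, and put $\widehat\pi_i=\sum_{l\in C_{j^*}}c_{il}A_l$ for $i\in R$. Update
\begin{equation}\label{eq:step}
\begin{aligned}
w_{i^*}&\leftarrow\Gamma uA_{i^*},\\
\mu_i&\leftarrow\frac{J\mu_i-\Gamma u\,\widehat\pi_i}{J-1} &&(i\in R,\ i\ne i^*),\\
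\mu_l&\leftarrow\frac{J\mu_l-\Gamma u\,(A_{i^*}-\widehat\pi_{i^*})c_{i^*l}}{J-1} &&(l\in C_j,\ j\ne j^*).
\end{aligned}
\end{equation}
The inspected units \emph{retire}: they cease to be active and their masses become zero. Any mass left after stage $T$ is discarded.

Balancing by a martingale walk is the idea of the cube method \citep{dt04} and of the Gram--Schmidt walk design \citep{gsw}. There the designer controls every coin. Here the coins include the observed treatments, whose probabilities are unknown. The step therefore interpolates the propensity and the regression from disjoint sets of units, as in double cross-fitting \citep{nr}.

\subsection{Algorithm, Tuning, and Computational Cost}\label{sec:alg}

The procedure has three phases.
\begin{enumerate}
\item Run the walk for each arm $g$ and block $k$. Let $\cE_{g,k}$ be the event $\sum_iw_i\ge N/2$. If any of these events fails, return the estimate $0$ and variance $1$. This has probability $O(n^{-1/2})$ by Theorem~\ref{thm:sel}.
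\item Put $\bar w_i=w_i/\sum_lw_l$ and $\rho_i=r\bar w_i/(2K)$. Stratify the block by cubes of side $1/\lceil r^{1/(2p)}\rceil$, and draw $\cS_{g,k}$ with inclusion probabilities $\rho_i$ by pivotal sampling.
\item Read the $r$ selected outcomes and compute \eqref{eq:est}.
\end{enumerate}
Pivotal sampling \citep{dt98,gls} repeatedly takes two units with probabilities in $(0,1)$ and replaces $(\rho_i,\rho_l)$ by $(\rho_i+Z,\rho_l-Z)$. The variable $Z$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. We pair units within strata for as long as possible, and then across strata. Every move makes a coordinate integral and preserves the sum, so exactly $r/(2K)$ distinct units end with value one.

We also study a version with no fitted learners. Let $\widetilde\theta$ be the difference between the selected arm means, which is $\widehat\theta$ with $\widehat m_g\equiv0$. Let $\widetilde\sigma^2=4r^{-1}\sum_{i\in\cS}(Y_i-\bar Y_{(i)})^2$, where $\bar Y_{(i)}$ is the mean of the selected outcomes in the arm and stratum of unit $i$.

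The only model constant used by the rule is the overlap bound $\epsilon$. A walk has at most $N/2$ steps, each involving $O(\log^3N)$ units, and the active units are sorted into cubes and mass classes at each of $O(\log N)$ stages. Even with exhaustive search for the bases, selection takes $O\{n(\log n)^C\}$ arithmetic operations for fixed $p$ and $\epsilon$. Nuisance fitting and score evaluation involve only the $r$ selected units.

\subsection{Design Guarantees and Root-$r$ Inference}

We first describe one step. Write $f_i=f(X_i)$, $f_i^j=\sum_{l\in C_j}c_{il}f_l$ and $V(f)=\sum_i(\mu_i+w_i)f_i$. Let $\Delta$ denote the change during the step. Let $E_*$ denote expectation given the covariates and the earlier draws and inspected treatments of this walk.

\begin{lemma}[One step]\label{lem:step}
(i) A unit that remains active changes its mass by at most $\eta u$, and $|\Delta V(f)|\le Cu\|f\|_\infty$.

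(ii) For every $f$,
\begin{equation}\label{eq:drift}
E_*\Delta V(f)=\Gamma u\,E_*\Big[(\pi_{i^*}-\pi_{i^*}^{j^*})\,\frac1{J-1}\sum_{j\ne j^*}(f_{i^*}-f_{i^*}^j)\Big].
\end{equation}

(iii) $E_*\Delta\sum_i\mu_i\le-\Gamma\epsilon u$ and $E_*\Delta\sum_i\mu_i^q\le0$.
\end{lemma}

The drift in \eqref{eq:drift} is a product of two interpolation errors. Part (iii) uses no smoothness. It implies that little mass survives to the coarse stages, where those errors are large.

\begin{theorem}[Bounded weights with product bias]\label{thm:w}
Under Assumption~\ref{as:model}, the walk on $N\ge2$ units gives $0\le w_i\le6\Gamma A_i$. Conditionally on any covariate values, $E|N^{-1}\sum_iw_i-1|\le CN^{-1/2}$. Moreover, for every $f\in C^\beta$ and bounded $b$,
\begin{align}
E\Big|\frac1N\sum_i(w_i-1)f_i\Big|&\le C\|f\|_{C^\beta}\big(N^{-(\alpha+\beta)/p}+N^{-1/2}\big),\label{eq:wf}\\
E\Big|\frac1N\sum_i(w_i-1)b_i\Big|&\le C\Big(\frac1N\sum_ib_i^2\Big)^{1/2}N^{-\alpha/p}+C\|b\|_\infty N^{-1/2}.\label{eq:wb}
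\end{align}
\end{theorem}

Because the weights are nonnegative and bounded, they can be rescaled into inclusion probabilities. The next bound holds for each arm and fold, so it controls both representation and balance.

\begin{theorem}[Finite-sample integration bound]\label{thm:sel}
Let Assumption~\ref{as:model} hold and $r\le n/(6\Gamma)$. Then $P(\cE_{g,k}^c)\le Cn^{-1/2}$, and $\rho_i\le1$ on $\cE_{g,k}$. With $\kappa=(\beta\wedge1)/(4p)$, every $f\in C^\beta$ and bounded measurable $b$ satisfy
\begin{align*}
E\big[|(P_{\cS_{g,k}}-P)(f+b)|1_{\cE_{g,k}}\big]
&\le C\|f\|_{C^\beta}\big(n^{-(\alpha+\beta)/p}+n^{-1/2}+r^{-1/2-\kappa}\big)\\
&\quad+C\|b\|_{P,2}\big(n^{-\alpha/p}+r^{-1/2}\big)+C\|b\|_\infty n^{-1/2}.
\end{align*}
\end{theorem}

The following condition is needed only when fitted regressions are used.

\begin{assumption}[Learners]\label{as:learn}
Each $\widehat m_g^{(-k)}$ is independent of block $k$ and its randomisation, is bounded by $L$, and satisfies $\|\delta_{g,k}\|_{P,2}=o_P(1)$ and
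\begin{equation}\label{eq:dist}
d_{g,k}:=\inf_{\|f\|_{C^\beta}\le L}\|\widehat m_g^{(-k)}-f\|_{P,2}=o_P(n^{\alpha/p}r^{-1/2}).
\end{equation}
\end{assumption}

Since $d_{g,k}\le\|\delta_{g,k}\|_{P,2}$, condition \eqref{eq:dist} holds for every consistent learner when $r=O(n^{2\alpha/p})$. At any budget, it holds for fits that lie in the H\"older ball. Neither case requires a convergence rate.

\begin{theorem}[Root-$r$ normality and studentisation under primitive conditions]\label{thm:main}
Let $r\to\infty$ and $r/n\to0$, and let $P=P_n$ be any sequence in $\cP$. Then $\widetilde\theta-\theta_0=O_P(r^{-1/2}+n^{-(\alpha+\beta)/p})$. If \eqref{eq:budget} holds, the following are also true.

(a) We have
\[
\sqrt r(\widetilde\theta-\theta_0)=\frac1{\sqrt r}\sum_{i\in\cS}\xi_i+o_P(1),\qquad
\widetilde\sigma^2=\sigma_{r,n}^2+o_P(1),\qquad
\frac{\sqrt r(\widetilde\theta-\theta_0)}{\widetilde\sigma}\dto\mathcal N(0,1).
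\]

(b) Under Assumption~\ref{as:learn}, $B_{r,n}$ and $P_{\cS}\tau-\theta_0$ are $o_P(r^{-1/2})$, and (a) holds for $(\widehat\theta,\widehat\sigma)$.

(c) If $\alpha>0$, or if $P$ does not vary with $n$, then $\sigma_{r,n}^2=2P(\sigma_0^2+\sigma_1^2)+o_P(1)$.
\end{theorem}

Calibration, transport and variance stabilisation are thus conclusions. Because $P_n$ is arbitrary, the Wald interval from (a) has its nominal limiting coverage uniformly over $\cP$. The variance in (c) contains neither inverse propensities nor a term for effect heterogeneity.

\subsection{Optimality of the Budget Range and the Variance}

A \emph{budget-$r$ procedure} observes all $(X_i,W_i)$ and then reads at most $r$ outcomes, one at a time. Each choice may depend on everything seen so far and on independent randomisation. It returns a pair $(\check\theta,\check\sigma)$, with no restriction on computation. Call it \emph{Wald-valid} on a class if there is $\bar\sigma<\infty$ such that, along every sequence $P_n$ in the class,
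\[
\sqrt r(\check\theta-\theta_0)/\check\sigma\dto\mathcal N(0,1),\qquad P_n(0<\check\sigma\le\bar\sigma)\to1 .
\]
One might hope to go beyond \eqref{eq:budget} by selecting rare, unusually informative clusters of units. Close pairs do improve on fixed-design rates in variance estimation, even when the design density is rough \citep{al}. The next theorem shows that no such selection extends the range. For $\omega\in(0,1)$, let $\cP_\omega\subset\cP$ consist of the laws with $Y\in\{-1,1\}$ and a covariate density between $1-\omega$ and $1+\omega$.

\begin{theorem}[Necessity under adaptive selection]\label{thm:lower}
Fix $\omega\in(0,1)$ and let $r\le n$.

(a) If $\limsup\lambda_n>0$, no budget-$r$ procedure is Wald-valid on $\cP_\omega$.

(b) There are $c,\gamma>0$ such that, for all large $n$ with $\lambda_n\ge1$, every budget-$r$ procedure satisfies
\[
\sup_{P\in\cP_\omega}P\big(\sqrt r\,|\check\theta-\theta_0|\ge c\lambda_n^\gamma\big)\ge1/4 .
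\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower}, together with $4/L\le\sigma_{r,n}^2\le4L$, give the following characterisation.

\begin{corollary}[Exact budget range]\label{cor:iff}
Let $r\to\infty$ and $r/n\to0$. A budget-$r$ procedure that is Wald-valid on $\cP$ exists if and only if $r=o(n^{2(\alpha+\beta)/p})$. One that is root-$r$ consistent uniformly over $\cP$ exists if and only if $r=O(n^{2(\alpha+\beta)/p})$. The outcome-blind procedure $(\widetilde\theta,\widetilde\sigma)$ attains both ranges for all $\alpha\ge0$ and $\beta>0$.
\end{corollary}

If $\alpha+\beta\ge p/2$, every $r=o(n)$ is allowed. If $p=10$ and $\alpha=\beta=2$, the range is $r=o(n^{4/5})$. In that example a simple random subsample, analysed alone, does not give uniform root-$r$ consistency for any $r\to\infty$, by Theorem~\ref{thm:lower}(b) with $n=r$.

It remains to optimise the variance, for which we use Neyman allocation \citep{neyman}. Read the first $r'=o(r)$ outcomes and form estimates $a_g:[0,1]^p\to[1/L,L]$ of $\sigma_g$ from these units. Run Phase 1 on the other units as a single block. Using the weights of arm $g$, put
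\[
\bar a_g=\sum_i\bar w_ia_g(X_i),\quad \sigma^\dagger=\bar a_0+\bar a_1,\quad
r_g=\Big\lfloor\frac{(r-r')\bar a_g}{\sigma^\dagger}\Big\rfloor,\quad
\rho_i=\frac{r_g\bar w_ia_g(X_i)}{\bar a_g}.
\]
Draw $\cS_g$ as in Phase 2, with the strata refined by the value of $\lfloor r^{1/4}a_g(X_i)\rfloor$. Set
\[
\theta^\dagger=\sum_{g=0}^1(2g-1)\frac{\bar a_g}{r_g}\sum_{i\in\cS_g}\frac{Y_i}{a_g(X_i)},\qquad \sigma_*=P(\sigma_0+\sigma_1).
\]

\begin{theorem}[Smallest asymptotic variance]\label{thm:eff}
Let $r\to\infty$ and $r/n\to0$.

(a) Let $P=P_n\in\cP$, and suppose that \eqref{eq:budget} holds and $\|a_g-\sigma_g\|_{P,2}=o_P(1)$ for both arms. Then $\sqrt r(\theta^\dagger-\theta_0)/\sigma^\dagger\dto\mathcal N(0,1)$. If $\alpha>0$ or $P$ is fixed, then $\sigma^\dagger=\sigma_*+o_P(1)$.

(b) Let $P\in\cP$ have conditionally Gaussian errors, continuous $\sigma_g$ and $\|m_g\|_{C^\beta}<L$. Suppose a budget-$r$ procedure satisfies $\sqrt r(\check\theta-\theta_0)/\check\sigma\dto\mathcal N(0,1)$, with $\check\sigma>0$, along every sequence obtained from $P$ by adding $r^{-1/2}$ times fixed polynomials to $m_0$ and $m_1$. If $\check\sigma\pto\sigma$ under $P$, then $\sigma\ge\sigma_*$.
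\end{theorem}

Suitable pilots exist for every fixed $P$ once $r'\to\infty$. Nearest-neighbour regression is $L_1$-consistent for any integrable response \citep{stone}, so we may apply it to $Y$ and $Y^2$ in each arm and clip the implied variance. This consistency persists along the sequences in (b), because the pilot laws differ by $O(r'/r)$ in Kullback--Leibler divergence. Hence $\theta^\dagger$ attains the bound. Part (b) is an elementary counterpart of the bounds for adaptive experiments in \citet{arm}; what is new is attainment on the whole range \eqref{eq:budget}. When $\sigma_0$ and $\sigma_1$ equal one constant, the outcome-blind rule already has variance $\sigma_*^2$.

\section{Conclusions}\label{sec:concl}

For $r=o(n)$, the condition $r=o(n^{2(\alpha+\beta)/p})$ decides whether a working sample can support uniform root-$r$ Wald inference. Below this threshold, one outcome-blind rule suffices for every smoothness level and every covariate law. At or above it, no selection rule and estimator suffice.

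The results have limitations. We assume bounded covariates of fixed dimension, H\"older regressions and a known overlap bound, so our hypotheses and the high-level hypotheses of \citet{qu} are not nested. The constants of the walk were chosen for a short proof and make the groups too large for practical use; we report no experiments. Beyond the threshold, Theorem~\ref{thm:lower}(b) shows a loss that is polynomial in $\lambda_n$, but we do not determine the exact minimax risk there.

\begin{thebibliography}{99}\small
\bibitem[Armstrong(2022)]{arm} Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Aronow and Lopatto(2026)]{al} Aronow, P.~M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\bibitem[Awerbuch and Kleinberg(2008)]{ak} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114.
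\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68.
\bibitem[Cytrynbaum(2026)]{cyt} Cytrynbaum, M. (2026). Fine stratification of survey experiments. arXiv:2111.08157, revised version.
\bibitem[Deville and Till\'e(1998)]{dt98} Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.
\bibitem[Deville and Till\'e(2004)]{dt04} Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}, 91:893--912.
\bibitem[Grafstr\"om et~al.(2012)]{gls} Grafstr\"om, A., Lundstr\"om, N.~L.~P., and Schelin, L. (2012). Spatially balanced sampling through the pivotal method. \emph{Biometrics}, 68:514--520.
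\bibitem[Harshaw et~al.(2024)]{gsw} Harshaw, C., S\"avje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.}, 119:2934--2946.
\bibitem[Holzmann and Meister(2024)]{hm} Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
\bibitem[Liu et~al.(2017)]{liu} Liu, L., Mukherjee, R., Newey, W.~K., and Robins, J.~M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem[Ma and Cand\`es(2026)]{ma} Ma, V.~L. and Cand\`es, E.~J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.
\bibitem[McClean et~al.(2024)]{mcclean} McClean, A., Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
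\bibitem[Newey and Robins(2018)]{nr} Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Neyman(1934)]{neyman} Neyman, J. (1934). On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.}, 97:558--625.
\bibitem[Petrov(1995)]{petrov} Petrov, V.~V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\bibitem[Polyanskiy et~al.(2017)]{psw} Polyanskiy, Y., Suresh, A.~T., and Wu, Y. (2017). Sample complexity of population recovery. \emph{Conference on Learning Theory}.
\bibitem[Qu et~al.(2026)]{qu} Qu, Y., Xu, X., and Zhang, H. (2026). Uniform-design subsampling for compute-budgeted double machine learning. arXiv:2605.05772.
\bibitem[Robins et~al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321.
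\bibitem[Stone(1977)]{stone} Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620.
\bibitem[von Bahr and Esseen(1965)]{vbe} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303.
\bibitem[Wu and Yang(2016)]{wy} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62:3702--3720.
\end{thebibliography}

\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Proposition~\ref{prop:ud}}
\begin{proof}
Let $(Z_1,Z_2)$ be uniform on the five points $(0,0),(\pm2,0),(0,\pm1)$. Put $X=(2+Z_1+Z_2,\,2+Z_1-Z_2)/4$, $m_0=0$ and $m_1=Z_2^2$, and take standard normal errors. Then $\theta_0=2/5$.

Up to sign, the principal components of the standardised covariates are $Z_1$ and $Z_2$, with variances $8/5$ and $2/5$. The first explains $80\%$ of the variance. Hence both are retained with probability tending to one, and the five sample score vectors converge to the five points above, up to the choice of signs.

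The anchors are the images of the design points under the marginal empirical quantile maps. By equidistribution, their empirical law converges to the product of the laws of $Z_1$ and $Z_2$. Each of the nine atoms of this product has a unique nearest point among the five; for $(\pm2,\pm1)$ it is $(\pm2,0)$. No point is exhausted in either arm, since $r=o(n)$. Thus only the anchors near $(0,\pm1)$ are matched to units with $\tau=1$, and their limiting proportion is $(3/5)(2/5)=6/25$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
(i) By \eqref{eq:span}, both $|\widehat\pi_i|$ and $|(A_{i^*}-\widehat\pi_{i^*})c_{i^*l}|$ are at most $D+1$. Masses in the group are at most $2u$. Each of the at most $(J-1)(D+1)$ masses updated in \eqref{eq:step} therefore changes by at most $\Lambda u/(J-1)\le\eta u$. Their absolute changes sum to at most $\Lambda(D+1)u$. The retired mass is at most $2(D+1)u$, and the new weight is at most $\Gamma u$. This proves (i).

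(ii) The history depends on the treatments only through the inspected ones. Given the history, the indicators $A_i$ of active units are therefore independent Bernoulli variables with means $\pi_i$, and they are independent of $(i^*,j^*)$. Every unit in $R\cup C_1\cup\dots\cup C_J$ remains active with probability $(J-1)/J$. So the term $J\mu_i/(J-1)$ in \eqref{eq:step} exactly offsets retirement in expectation. With $\bar f=(J-1)^{-1}\sum_{j\ne j^*}f_{i^*}^j$, the remaining terms give
\[
E_*\Delta V(f)=\Gamma u\,E_*\Big[A_{i^*}f_{i^*}-\frac1{J-1}\sum_{i\in R\setminus\{i^*\}}\widehat\pi_if_i-(A_{i^*}-\widehat\pi_{i^*})\bar f\Big].
\]
The values $\widehat\pi_i$ do not depend on $i^*$. Averaging over $i^*$ allows us to replace the middle average by $\widehat\pi_{i^*}f_{i^*}$. The bracket becomes $(A_{i^*}-\widehat\pi_{i^*})(f_{i^*}-\bar f)$, and averaging over the treatments gives \eqref{eq:drift}.

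(iii) For $f\equiv1$, \eqref{eq:span} gives $f_i^j=1$, so the drift is zero. Hence $E_*\Delta\sum_i\mu_i=-\Gamma uE_*A_{i^*}\le-\Gamma\epsilon u$.

If an updated unit remains active, its old and new masses lie in $[(1-\eta)u,(1+2\eta)u]$. For $x$ in this interval, $|(x/u)^{q-1}-1|\le4q\eta=1/\Lambda$. The mean value theorem gives
\[
\Delta\mu_i^q\le qu^{q-1}\big(\Delta\mu_i+|\Delta\mu_i|/\Lambda\big).
\]
Sum over these units. Their changes add up to $\Delta\sum_i\mu_i$ plus the retired mass, while the retiring units have $\Delta\mu_i^q\le0$. Using the bounds from (i),
\[
E_*\Delta\sum_i\mu_i^q\le qu^q\{-\Gamma\epsilon+2(D+1)+(D+1)\}\le0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w}}
\begin{proof}
All expectations are conditional on the covariates. The number of steps is bounded and the stage boundaries are stopping times, so optional stopping applies throughout. By Lemma~\ref{lem:step}(i) and the condition $(1+2\eta_t)u\le z_t$, active masses lie in $(0,z_t]$ during stage $t$. In particular $u\le6$ and $0\le w_i\le6\Gamma A_i$.

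\emph{Surviving mass.} Let $U_t$ be the total mass at the end of stage $t$, with $U_0=N$. At that time, each cube has fewer than $J_t(D+1)$ units in each class $[u,(1+\eta_t)u)$ with $(1+2\eta_t)u\le z_t$. Summing the geometric series over these classes bounds their mass by $CJ_t/\eta_t\le Ct^6$ per cube. There are $h_t^{-p}\le2^pN2^{-pt}$ cubes.

Every other active unit has mass in $(z_t/(1+2\eta_t),6]$. At the start of the stage, $\sum_i\mu_i^{q_t}\le Nz_{t-1}^{q_t}$. By Lemma~\ref{lem:step}(iii), the expected number of these other units at the end is at most
\[
N(z_{t-1}/z_t)^{q_t}(1+2\eta_t)^{q_t}\le2N\exp(-pt).
\]
Combining the two cases, and then using the first inequality in Lemma~\ref{lem:step}(iii), we obtain
\begin{equation}\label{eq:mass}
EU_t\le CNt^62^{-pt},\qquad
E\sum_{\text{steps in stage }t}u\le\frac{EU_{t-1}}{\Gamma\epsilon}\le CNt^62^{-pt}.
\end{equation}
Let $h$ be the side length in force at a step. Since $h_t\le2^tN^{-1/p}$, for each fixed $s\in[0,p)$,
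\begin{equation}\label{eq:sum}
E\sum_{\text{steps}}uh^s\le CN^{1-s/p}\sum_{t\ge1}t^62^{-(p-s)t}\le C_sN^{1-s/p}.
\end{equation}

\emph{Reduction to the drift.} Let $F$ be bounded. The total change in $V(F)$ is $\sum_i(w_i-1)F_i+\sum_i\mu_iF_i$, with the masses taken at the end. By \eqref{eq:mass}, $EU_T\le CT^6\le C\sqrt N$. The centred changes $\Delta V(F)-E_*\Delta V(F)$ are at most $N$ martingale differences, each bounded by $C\|F\|_\infty$. Therefore
\begin{equation}\label{eq:red}
E\Big|\sum_i(w_i-1)F_i\Big|\le C\|F\|_\infty\sqrt N+E\sum_{\text{steps}}|E_*\Delta V(F)|.
\end{equation}
For $F\equiv1$ the drift vanishes, which proves the bound on the total weight.

\emph{Smooth functions.} On a cube of side $h$, a function $f\in C^\gamma$ is within $C\|f\|_{C^\gamma}h^{\gamma\wedge(p/2)}$ of a polynomial of degree less than $p/2$. This is Taylor's theorem for $\gamma>0$ and is trivial for $\gamma=0$. The coefficients in \eqref{eq:span} reproduce that polynomial and have absolute sum at most $D$. Hence
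\[
|\pi_i-\pi_i^j|\le Ch^{\alpha\wedge(p/2)},\qquad |f_i-f_i^j|\le C\|f\|_{C^\beta}h^{\beta\wedge(p/2)}.
\]
By \eqref{eq:drift}, $|E_*\Delta V(f)|\le C\|f\|_{C^\beta}uh^s$ with $s=(\alpha+\beta)\wedge(p/2)$. Now \eqref{eq:sum} and \eqref{eq:red} give \eqref{eq:wf}.

\emph{Bounded functions.} If $\alpha\ge p/2$, then $|E_*\Delta V(b)|\le C\|b\|_\infty uh^{p/2}$, and \eqref{eq:wb} follows in the same way. If $\alpha<p/2$, then \eqref{eq:drift} and $|c_{il}|\le1$ give
\[
|E_*\Delta V(b)|\le\frac{Cuh^\alpha}{J}\sum_{i\in R\cup C_1\cup\dots\cup C_J}|b_i|
=Cuh^\alpha E_*\sum_{i\text{ retiring}}|b_i|.
\]
A unit retires at most once, at most $D+1$ units retire in a step, and $u\le6$. By Cauchy--Schwarz and \eqref{eq:sum},
\[
E\sum_{\text{steps}}|E_*\Delta V(b)|\le C\Big(E\sum_{\text{steps}}uh^{2\alpha}\Big)^{1/2}\Big(\sum_ib_i^2\Big)^{1/2}
\le CN^{1/2-\alpha/p}\Big(\sum_ib_i^2\Big)^{1/2}.
\]
With \eqref{eq:red}, this proves \eqref{eq:wb}.
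\end{proof}

\subsection{Proof of Theorem~\ref{thm:sel}}
\begin{proof}
We first record a property of pivotal sampling. Suppose there are $H$ strata, and the numbers $y_i$ differ by at most $\upsilon$ within each stratum. Under the sampling randomness, $\sum_{i\text{ selected}}y_i$ has mean $\sum_i\rho_iy_i$ and
\begin{equation}\label{eq:piv}
\operatorname{Var}\Big(\sum_{i\text{ selected}}y_i\Big)\le
\min\Big\{2\sum_i\rho_iy_i^2,\ \ \upsilon^2\sum_i\rho_i+4H\max_iy_i^2\Big\}.
\end{equation}
Indeed, the running value of $\sum_i\rho_iy_i$ is a martingale, so the variance is $E\sum_{\text{moves}}Z^2(y_i-y_l)^2$. Taking $y$ to be the indicator of unit $i$ shows that the moves involving $i$ have $E\sum Z^2=\rho_i(1-\rho_i)\le\rho_i$. The first bound follows from $(y_i-y_l)^2\le2y_i^2+2y_l^2$. The second follows because at most $H$ moves cross strata, each with $|Z|\le1$.

Theorem~\ref{thm:w} and Markov's inequality give $P(\cE_{g,k}^c)\le Cn^{-1/2}$. On $\cE_{g,k}$ we have $\bar w_i\le12\Gamma/N$, so $\rho_i\le6\Gamma r/n\le1$. On the same event, every bounded $F$ satisfies
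\begin{equation}\label{eq:norm}
\Big|\sum_i\bar w_iF_i-PF\Big|\le2\Big|\frac1N\sum_i(w_i-1)F_i\Big|
+2\Big|\frac1N\sum_iF_i-PF\Big|+2\|F\|_\infty\Big|\frac1N\sum_iw_i-1\Big|.
\end{equation}
The last two terms have expectation at most $C\|F\|_\infty n^{-1/2}$. The first is bounded by \eqref{eq:wf} for $F=f$, and by \eqref{eq:wb} and Jensen's inequality for $F=b$.

It remains to bound $P_{\cS_{g,k}}F-\sum_i\bar w_iF_i$. For $F=f$, use the second bound in \eqref{eq:piv}, with $H\le2^p\sqrt r$ and $\upsilon\le C\|f\|_{C^\beta}r^{-2\kappa}$. The standard deviation is at most $C\|f\|_{C^\beta}(r^{-1/2-2\kappa}+r^{-3/4})\le C\|f\|_{C^\beta}r^{-1/2-\kappa}$. For $F=b$, the first bound gives a variance of at most $C(rN)^{-1}\sum_ib_i^2$, whose expectation is $C\|b\|_{P,2}^2/r$. Adding these contributions proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We work on the intersection of the events $\cE_{g,k}$. It belongs to $\cG_n$ and has probability tending to one.

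\emph{Leading score.} Given $\cG_n$, the variables $\xi_i$, $i\in\cS$, are independent and centred. Their variances lie in $[4/L,4L]$ and their absolute moments of order $2+\nu$ are at most $8L$. The Berry--Esseen inequality bounds the Kolmogorov distance to the normal law by a constant times the Lyapunov ratio of order $2+\nu$ \citep[Chapter~5]{petrov}. Thus, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:be}
\sup_x\Big|P\Big(r^{-1/2}\sum_{i\in\cS}\xi_i\le x\sigma_{r,n}\Bigm|\cG_n\Big)-\Phi(x)\Big|\le Cr^{-\nu/2}.
\end{equation}
Independent centred variables satisfy $E|\sum Z_i|^s\le2\sum E|Z_i|^s$ for $1\le s\le2$ \citep{vbe}. Applying this conditionally, with $s=1+\nu/2$, gives
\begin{equation}\label{eq:lln}
r^{-1}\sum_{i\in\cS}\xi_i^2=\sigma_{r,n}^2+o_P(1).
\end{equation}

\emph{The rate and part (a).} We have
\[
\widetilde\theta-\theta_0=r^{-1}\sum_{i\in\cS}\xi_i+(P_{\cS_1}-P)m_1-(P_{\cS_0}-P)m_0 .
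\]
By Theorem~\ref{thm:sel}, the last two terms are $r^{-1/2}O_P(\sqrt{\lambda_n}+\sqrt{r/n}+r^{-\kappa})$. This gives the rate and, under \eqref{eq:budget}, the expansion.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\cS}$ that averages within arm and stratum. It is $\cG_n$-measurable and has rank $O(\sqrt r)$. The residual vector in $\widetilde\sigma^2$ is $\varepsilon-\Pi\varepsilon+(I-\Pi)m$, where $m=(m_{W_i}(X_i))_{i\in\cS}$. We have $E(\|\Pi\varepsilon\|^2\mid\cG_n)\le L\operatorname{rank}\Pi=o(r)$, and the entries of $(I-\Pi)m$ are $O(r^{-2\kappa})$. The triangle inequality and \eqref{eq:lln} give $\widetilde\sigma^2=\sigma_{r,n}^2+o_P(1)$. The normal limit follows from \eqref{eq:be}.

\emph{Part (b).} Condition on $\widehat m_g^{(-k)}$, which leaves the law of block $k$ unchanged. Write it as $f+b$, with $\|f\|_{C^\beta}\le L$, $\|b\|_\infty\le2L$ and $\|b\|_{P,2}\le d_{g,k}+1/n$. For either arm $g'$, Theorem~\ref{thm:sel} bounds the conditional expectation of $\sqrt r\,|(P_{\cS_{g',k}}-P)\widehat m_g^{(-k)}|1_{\cE_{g',k}}$ by
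\[
o(1)+Cd_{g,k}\big(\sqrt r\,n^{-\alpha/p}+1\big)=o_P(1).
\]
Here we used \eqref{eq:dist} and $d_{g,k}\le\|\delta_{g,k}\|_{P,2}$. By the conditional Markov inequality, $(P_{\cS_{g',k}}-P)\widehat m_g^{(-k)}=o_P(r^{-1/2})$. The same holds with $m_g$ in place of the fit. Hence both remainders in \eqref{eq:dec} are $o_P(r^{-1/2})$.

Apply Theorem~\ref{thm:sel} conditionally once more, with $f=0$ and $b=\delta_{g,k}^2$. Since $\|b\|_{P,2}\le2L\|\delta_{g,k}\|_{P,2}$, we get $P_{\cS_{g,k}}\delta_{g,k}^2=o_P(1)$. So $r^{-1}\sum_{\cS}(\widehat\xi_i-\xi_i)^2=o_P(1)$, and \eqref{eq:lln} and \eqref{eq:be} complete the proof of (b).

\emph{Part (c).} If $\alpha>0$, apply Theorem~\ref{thm:sel} with $f=0$ and $b=\sigma_g^2$. If $P$ is fixed, polynomials are dense in $L_2(P)$. We can then write $\sigma_g^2=f+b$ with $f$ a polynomial and $\|b\|_{P,2}$ arbitrarily small. The bound of Theorem~\ref{thm:sel} has upper limit at most $C\|b\|_{P,2}$, which proves the claim.
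\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb the propensity and the regression by common random signs, as in \citet{robins}. We hide the signs by randomising the covariate density, using Poissonisation and moment matching in the spirit of \citet{wy} and \citet{al}. Adaptive selection creates an extra difficulty: the signs must be hidden in \emph{every} local configuration, because the procedure can seek out rare ones. We control all moments at once by complex analysis, as is done for population recovery in \citet{psw}, and we add uninformative cells of slightly higher density to mask the crowded configurations.

\begin{proof}
Choose $a\in(0,1/8]$ with $(2+5a)/(2-5a)\le1+\omega$. For an integer $k\ge k_0$, where $k_0$ is a large constant, put
\[
\delta=(1-a)^k,\qquad H=(6/a)^k,\qquad s_l=1-2a+al/k\quad(l=1,\dots,k).
\]
Constants in this proof may depend on $a$, but not on $k$.

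\emph{Step 1: a signed quadrature.} Let $\mathcal B(z)=\prod_l(z-s_l)/(1-s_lz)$ and $c_l=-\mathcal B(0)/\{s_l\mathcal B'(s_l)\}\in\mathbb R$. We have $|\mathcal B|=1$ on the unit circle and $|\mathcal B(0)|\le\delta$. For an entire function $F$, integrating $\mathcal B(0)F(z)/\{z\mathcal B(z)\}$ around the circle gives
\begin{equation}\label{eq:quad}
\Big|F(0)-\sum_lc_lF(s_l)\Big|\le\delta\max_{|z|=1}|F(z)|.
\end{equation}
Also $|\mathcal B(0)/s_l|\le1$ and $|\mathcal B'(s_l)|\ge\prod_{j\ne l}|s_l-s_j|=(a/k)^{k-1}(l-1)!\,(k-l)!$. Since $k^{k-1}/(k-1)!\le3^k$,
\[
\sum_l|c_l|\le\frac{(2k/a)^{k-1}}{(k-1)!}\le H .
\]
Let the pair $(S,\chi)$ equal $(s_l,\operatorname{sign}c_l)$ with probability $|c_l|\exp(2s_l-2)/(2H)$. With the remaining probability, which is at least $1/2$, let it equal $(1+2a,0)$. Apply \eqref{eq:quad} to $F(z)=z^j$ and to $F(z)=\exp(2z)$. Once $\delta\le1/15$, we get
\begin{equation}\label{eq:mom}
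\big|E\{\chi S^j\exp(-2S)\}\big|\le\delta/H\quad\text{for every }j\ge1,\qquad E\chi\ge\frac1{30H}.
\end{equation}

\emph{Step 2: two priors.} Partition $[0,1]^p$ into $M=h^{-p}\ge n$ cells of side $h=1/\lceil n^{1/p}\rceil$. Fix a nonzero smooth $\phi$ with compact support in $(0,1)^p$, $|\phi|\le1$ and $\int\phi=0$. Let $\phi_j$ be its copy on cell $j$, obtained by translating and rescaling the argument. Give the cells independent copies $(S_j,\chi_j)$ of $(S,\chi)$ and independent uniform signs $\zeta_j$. For a small constant $c_0\le a$ and a parameter $\vartheta\in(0,1]$, put $v_e=c_0h^\alpha$ and $v_m=\vartheta c_0h^\beta$. On cell $j$, define
\[
g_1=S_j,\qquad g_0=S_j+v_e\zeta_j\chi_j\phi_j,\qquad m_1=\pm v_m\zeta_j\phi_j,\qquad m_0=0 .
\]
Let $(X,W)$ have density proportional to $g_w(x)$, and let $Y\in\{-1,1\}$ have conditional mean $m_W(X)$. The sign $\pm$, common to all cells, distinguishes the two priors.

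All these laws lie in $\cP_\omega$ if $c_0$ is small. The density bound follows from $|g_0+g_1-2|\le5a$. On cell $j$, the propensity is $(2+v_e\zeta_j\chi_j\phi_j/S_j)^{-1}$, which equals $1/2$ near the boundary. The derivatives of order $l\ge0$ of $e-1/2$ and $m_1$ are $O(v_eh^{-l})$ and $O(v_mh^{-l})$. Hence $\|e-1/2\|_{C^\alpha}$ and $\|m_1\|_{C^\beta}$ are $O(c_0)$. The moment conditions follow from $|m_1|\le c_0$.

Since $\int\phi=0$,
\[
\theta_0=\pm v_ev_m\Big(\int\phi^2\Big)\frac{\sum_j\chi_j}{2\sum_jS_j}.
\]
We have $\sqrt r\,v_ev_m\asymp\vartheta\sqrt{\lambda_n}$. By \eqref{eq:mom} and Chebyshev's inequality, with prior probability at least $1-CH^2/n$,
\begin{equation}\label{eq:sep}
\pm\sqrt r\,\theta_0\ge\Delta:=c_1\vartheta\sqrt{\lambda_n}/H .
\end{equation}

Given the cell variables, generate the units of arm $w$ as independent Poisson processes with intensities $Mg_w$. The total count has mean at least $3n/2$, so it is at least $n$ with probability $1-O(1/n)$. On that event, give the procedure $n$ of these units, chosen and ordered at random. They form an i.i.d.\ sample from the law just defined. Otherwise set $(\check\theta,\check\sigma)=(0,1)$. Let $Q_\pm$ be the joint law, under the two priors, of the whole covariate--treatment configuration, the auxiliary randomisation and the outcomes read. The first two components have the same law under both priors.

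\emph{Step 3: every configuration hides its sign.} Suppose a cell contains $n_1\ge1$ treated units, and controls at $x_1,\dots,x_{n_0}$. Drop the cell index. Up to a factor free of $(S,\chi,\zeta)$, its likelihood is
\[
\mathcal L=\exp(-2S)\,S^{n_1}\prod_{i=1}^{n_0}\{S+v_e\zeta\chi\phi(x_i)\}.
\]
Expand the product over subsets $I$ of the controls. Only odd $|I|$ contribute to $E(\zeta\mathcal L)$, and for these $\chi^{|I|}=\chi$. The power of $S$ is $n_1+n_0-|I|\ge1$. Hence \eqref{eq:mom} gives
\[
|E(\zeta\mathcal L)|\le\frac\delta H\{(1+v_e)^{n_0}-1\}\le\frac\delta H\,v_en_0(1+a)^{n_0}.
\]
The atom $(1+2a,0)$ gives $E\mathcal L\ge\frac12\exp(-2-4a)(1+2a)^{n_0}$. The sequence $n_0\{(1+a)/(1+2a)\}^{n_0}$ is bounded. Therefore, given the configuration, the signs $\zeta_j$ are independent, and their means $b_j$ satisfy
\begin{equation}\label{eq:post}
|b_j|\le Cv_e\delta/H\le1/2\qquad\text{in every cell containing a treated unit.}
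\end{equation}

\emph{Step 4: information in one outcome.} Put $\zeta_j'=\pm\zeta_j$. Given the configuration, these signs have means $\pm b_j$. Given the configuration and the $\zeta_j'$, the outcomes have the same law under both priors. The next unit to be read is a function of the observed history. Hence, after any history, the $\zeta_j'$ remain independent, with posterior means
\[
\tanh(\pm\operatorname{artanh}b_j+\ell_j).
\]
Here $\ell_j$ is half the log-likelihood ratio of the outcomes already read in cell $j$, and it is the same under both priors. For a cell containing a treated unit, the two posterior means differ by at most $2\operatorname{artanh}|b_j|\le4|b_j|$.

A new treated outcome in cell $j$ is thus a $\pm1$ variable whose two predictive means lie in $[-1/2,1/2]$ and differ by at most $4v_m|b_j|$. The Kullback--Leibler divergence between these predictive laws is at most $Cv_m^2b_j^2$. A control outcome contributes zero. The chain rule over at most $r$ readings, \eqref{eq:post} and Pinsker's inequality give
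\begin{equation}\label{eq:tv}
\operatorname{TV}(Q_+,Q_-)\le C\sqrt r\,v_mv_e\delta/H\le C_1\delta\Delta .
\end{equation}

\emph{Step 5: part (a).} Suppose the procedure is Wald-valid. The two limits in the definition then hold uniformly over $\cP_\omega$, and hence under both priors. Pass to a subsequence on which $\lambda_n\ge\lambda_0>0$. Fix $k$ and take $\vartheta=(\lambda_0/\lambda_n)^{1/2}$, so that $\Delta=c_1\sqrt{\lambda_0}/H$ does not depend on $n$. By \eqref{eq:sep},
\[
Q_-(\check\theta\le0)\ge\tfrac12-o(1),\qquad Q_+(\check\theta\le0)\le\Phi(-\Delta/\bar\sigma)+o(1).
\]
So \eqref{eq:tv} yields $\{\frac12-\Phi(-\Delta/\bar\sigma)\}/\Delta\le C_1\delta$. As $k\to\infty$, the left side tends to $1/(\bar\sigma\sqrt{2\pi})$ and the right side tends to zero. This is a contradiction.

\emph{Step 6: part (b).} Take $\vartheta=1$, and let $k\ge k_0$ be the smallest integer with $C_1\delta\Delta\le1/4$. Since $\lambda_n\ge1$, we have $H/\delta\asymp\sqrt{\lambda_n}$. It follows that
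\[
\Delta\asymp1/\delta\asymp\lambda_n^\gamma,\qquad \gamma=\frac{\log\{1/(1-a)\}}{2\log[6/\{a(1-a)\}]},
\]
and that $H^2/n\le C\lambda_n/n\le Cn^{-2(\alpha+\beta)/p}\to0$. By \eqref{eq:tv}, $Q_+(\check\theta\le0)+Q_-(\check\theta>0)\ge3/4$. By \eqref{eq:sep}, under one of the priors the event $\sqrt r\,|\check\theta-\theta_0|\ge\Delta$ has probability at least $3/8-o(1)$. The same is then true for some law in its support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}
\begin{proof}
(a) Phase 1 succeeds with probability tending to one. On that event $\bar w_i\le C/n$, $r_g\asymp r$ and $\rho_i\le Cr/n\le1$ for large $n$. There are $O(r^{3/4})$ refined strata, and the oscillation of $m_g/a_g$ within them is uniformly $o(1)$. By \eqref{eq:piv}, \eqref{eq:norm} and \eqref{eq:wf},
\[
\frac{\bar a_g}{r_g}\sum_{i\in\cS_g}\frac{m_g(X_i)}{a_g(X_i)}
=\sum_i\bar w_im_g(X_i)+o_P(r^{-1/2})=Pm_g+o_P(r^{-1/2}).
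\]
Condition on the pilot and on $\cG_n$. The noise part of $\sqrt r(\theta^\dagger-\theta_0)$ is a sum of independent centred errors with coefficients of order $r^{-1/2}$. Its variance is
\[
\sum_g\frac{r\bar a_g^2}{r_g}\,P_{\cS_g}(\sigma_g^2/a_g^2).
\]
Here $r\bar a_g^2/r_g=\bar a_g\sigma^\dagger+o(1)$. Since $\rho_i\le Cr/n$, the expectation of $P_{\cS_g}|\sigma_g^2/a_g^2-1|$ on the success event, given the pilot, is at most $CP|\sigma_g-a_g|=o_P(1)$. The variance is therefore $(\sigma^\dagger)^2+o_P(1)$, and the normal limit follows as in \eqref{eq:be}.

Finally, $\bar w_i\le C/n$ gives $\bar a_g=\sum_i\bar w_i\sigma_g(X_i)+o_P(1)$. If $\alpha>0$ or $P$ is fixed, this equals $P\sigma_g+o_P(1)$, by \eqref{eq:norm}, Theorem~\ref{thm:w} and the approximation used for Theorem~\ref{thm:main}(c).

(b) Take polynomials $f_g$ with $0<f_g\le\sigma_g$ on $[0,1]^p$. Consider the regressions $m_g+(2g-1)tf_g$, for $t=0$ and $t=r^{-1/2}$. The standardised outcome $(2W_i-1)\{Y_i-m_{W_i}(X_i)\}/\sigma_{W_i}(X_i)$ has conditional law $\mathcal N(tv_i,1)$, where $v_i=(f_{W_i}/\sigma_{W_i})(X_i)\in[0,1]$. When it is requested, it can be generated from a fresh $Z\sim\mathcal N(t,1)$ as $v_iZ+(1-v_i^2)^{1/2}Z'$, with $Z'$ independent and standard normal.

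Any budget-$r$ procedure is thus a randomised function of $r$ independent $\mathcal N(t,1)$ variables. Its two laws are contiguous, so $\check\sigma\pto\sigma$ under both. The test that rejects when $\check\theta>P\tau$ has limiting size $1/2$ and limiting power $\Phi\{P(f_0+f_1)/\sigma\}$, read as $1$ if $\sigma=0$. By the Neyman--Pearson lemma, this power is at most $\Phi(1)$. Hence $\sigma\ge P(f_0+f_1)$. The functions $\sigma_g$ are continuous and positive, so they are uniform limits of such polynomials. This gives $\sigma\ge\sigma_*$.
\end{proof}

\end{document}
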